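# How many must meet to resolve reservation of judgment?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the aggregation of expected multi-utility preferences through a sequence of meetings, each of which respects the Pareto principle and its dual, Pareto⋆. We assume finitely many outcomes and a no-conflict pair, and we measure incompleteness by the dimension of the normalized utility set. Suppose that the individuals' sets have a common affine hull of dimension $\delta$ and that only $k$ agents can be seated at a time. Our main result shows that the least attainable dimension is exactly $\max\{\delta^*,\delta-k+1\}$, where $\delta^*$ is the least dimension attainable when everyone meets at once. Bilateral meetings attain this value. We also obtain sharp bounds for a single meeting and for hierarchies, and show that two seats suffice to approximate any social preference satisfying both principles.

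## I. Introduction

This paper asks whether a group whose members sometimes reserve judgment can form a social preference without bringing all of them together. In the setting of Harsanyi (1955), it can. A delegate visits the individuals one at a time and keeps a running weighted average of their utility functions. Two seats, one for the delegate and one for the individual, are enough for any population.

Kurata and Nakamura (2026) study individuals who each have a set of utility functions. Besides the Pareto principle, they consider the **Pareto⋆ principle**, under which society may weakly prefer one lottery to another only if some individual does. They show that the social utility set must then contain a weighted sum of every combination of individual utility functions.

This condition is hard to delegate. A delegate for one part of society must keep something from every combination of its members' utility functions. At the next meeting, her doubts must in turn be respected, whatever the absent individuals think. We therefore ask how many agents must be present at once if every meeting obeys both principles. The question is specific to Pareto⋆: under Pareto alone, a delegate could collect all the utility functions and then discard whichever she likes.

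Our main result gives an exact answer when the individuals' normalized utility sets have a common affine hull, as they do when all are full-dimensional. **Each seat beyond the first removes exactly one dimension from the social utility set, until the limit of a plenary meeting is reached.** Neither a larger population nor a longer deliberation compensates for a missing seat. Conversely, this number of seats suffices even if far more individuals must be heard, and even if every meeting is bilateral. Without the assumption on affine hulls, bilateral meetings with one seat fewer than the number of outcomes implement every social preference that satisfies both principles and is represented by finitely many utility functions.

Three further results complement the theorem. First, we bound what a single meeting can achieve and relate the case of equality to compensation tests. Second, we find the largest reduction that a given hierarchy can achieve over all profiles. Removing $c$ dimensions takes at least $c+1$ individuals in one committee, but at least $2^c$ in a hierarchy of pairs. Third, we show that too few seats obstruct exact implementation but not approximation.

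Section II sets out the model, and Section III proves the main theorem. Section IV presents the further results, whose proofs are in the Appendix. Section V reviews related work.

## II. Model

Let $Z$ be a finite set of outcomes with $|Z|\ge3$, and let $N=\{1,\dots,n\}$, $n\ge2$, be the set of individuals. Preferences over lotteries follow the expected multi-utility model (Dubra, Maccheroni, and Ok, 2004). An agent has a nonempty compact convex set of nonconstant utility functions, and weakly prefers $l$ to $l'$ if and only if $u\cdot l\ge u\cdot l'$ for every $u$ in it.

Throughout, we assume a *no-conflict pair*: there are $z^*,z_*\in Z$ such that every utility function of every individual ranks $z^*$ strictly above $z_*$. Any Paretian aggregate inherits this property. We can therefore normalize all utility functions to lie in
$$E=\{u\in\mathbb R^Z\mid u(z^*)=1,\ u(z_*)=0\},$$
a Euclidean affine space of dimension $d=|Z|-2$. A *utility set* is a nonempty compact convex subset of $E$, and a *flat* is a nonempty affine subspace of $E$. Individual $i$ has the utility set $U_i$. For nonempty $S\subseteq N$, let $U_S=\operatorname{conv}\bigcup_{i\in S}U_i$.

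Let $X=\{x\in\mathbb R^Z\mid\sum_zx(z)=0\}$, the set of multiples of differences of lotteries. Writing $x(u)=u\cdot x$ identifies $X$ with the space of affine functions on $E$. Let $e\in X$ be the constant function $1$. For a utility set $V$, define
$$P(V)=\{x\in X\mid x\ge0\text{ on }V\},\qquad L(V)=\{x\in X\mid x=0\text{ on }V\}.$$
These sets record weak preference and indifference, respectively. We write $P_i=P(U_i)$ and $P_N=P(U_N)=\bigcap_iP_i$. By cone duality, $V\mapsto P(V)$ is an inclusion-reversing bijection onto the closed convex cones that have $e$ in their interior and do not contain $-e$.

We measure incompleteness by $\dim V$, which is zero exactly when the preference is complete. Since
$$\dim L(V)=d-\dim V,$$
lowering the dimension by one amounts to settling one more independent trade-off exactly. The sets $U_i$ have a common affine hull if and only if the individuals have the same indifference relation. Their strict preferences may still conflict.

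A utility set $V$ is a *compromise* of $V_1,\dots,V_j$ if
$$\bigcap_{h=1}^jP(V_h)\ \subseteq\ P(V)\ \subseteq\ \bigcup_{h=1}^jP(V_h).\tag{1}$$
The first inclusion is Pareto, and the second is Pareto⋆. By Danan, Gajdos, and Tallon (2015) and Theorem 1 of Kurata and Nakamura (2026), respectively, they are equivalent to
$$V\subseteq\operatorname{conv}\bigcup_hV_h\quad\text{and}\quad V\cap\operatorname{conv}\{v_1,\dots,v_j\}\ne\emptyset\ \text{ for all }(v_h)_h\in\prod_hV_h.\tag{2}$$

We call a compromise of $U_1,\dots,U_n$ *admissible*, and let $\delta^*$ be the least dimension of an admissible set. A compromise of a subfamily is a compromise of the whole family, and a compromise of admissible sets is admissible.

A *procedure with $k$ seats* starts from an empty table and consists of finitely many steps of three kinds.

1. *Arrival.* An individual takes a free seat.
2. *Departure.* An agent leaves the table.
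3. *Meeting.* Some seated agents appoint a delegate whose utility set is a compromise of theirs. The delegate takes a free seat or replaces a participant.

Individuals may return any number of times, but a delegate who leaves does not return. A procedure *implements* $V$ if an agent with utility set $V$ is seated at the end. It is *bilateral* if no meeting has more than two participants. Every set that appears in a procedure is admissible. We study feasibility, so a procedure may depend on the profile and on the set to be implemented.

## III. Main Characterization

With $n$ seats, one meeting implements any admissible set. The following theorem describes what is possible with fewer.

**Theorem 1.** *Suppose that $(U_i)_{i\in N}$ has a no-conflict pair, and let $k\ge1$.*

1. *Every set implementable with $k$ seats has dimension at least $\min_i\dim U_i-(k-1)$.*
2. *If the sets $U_i$ have a common affine hull of dimension $\delta$, then the least dimension implementable with $k$ seats is*
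$$\max\{\delta^*,\ \delta-k+1\},$$
*and a bilateral procedure attains it.*
3. *Every admissible polytope is implementable by a bilateral procedure with $|Z|-1$ seats.*

The individual sets need not be polytopes in any part of the theorem. The proof uses four lemmas. The first gives a quantitative form of part 1, and the others construct procedures. Let $D$ denote the diameter of $U_N$.

**Lemma 1.** *Suppose that each $U_i$ contains a $\delta$-dimensional ball of radius $r>0$, where $\delta\ge k$. If $V$ is implemented with $k$ seats and $T$ arrivals, then for every flat $F$ of dimension $\delta-k$,*
$$\max_{u\in V}\operatorname{dist}(u,F)\ \ge\ r\left(\frac r{r+D}\right)^{T-1}.$$

**Proof.** For any flat $G$ of dimension less than $\delta$, each $U_i$ has a point at distance at least $r$ from $G$. Indeed, the ball has a diameter orthogonal to $G$, and one of its endpoints will do.

When the seated agents have sets $V_1,\dots,V_j$ with $j\ge1$, define
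$$g=\max_{(v_h)_h\in\prod_hV_h}\operatorname{dist}\bigl(F,\operatorname{conv}\{v_1,\dots,v_j\}\bigr).$$
A departure that leaves the table nonempty does not decrease $g$. Neither does a meeting: by (2), a maximizing combination can be extended by a point of the delegate's set without enlarging its convex hull. After an arrival at an empty table, $g\ge r$.

Now suppose that individual $i$ joins $j$ agents, where $1\le j\le k-1$. Take a maximizing combination $(v_h)_h$, and let $G$ be the affine hull of $F\cup\{v_1,\dots,v_j\}$. Then $\dim G\le\delta-k+j<\delta$, so some $u\in U_i$ satisfies $\operatorname{dist}(u,G)\ge r$.

Consider any point $w=(1-t)a+tu$ with $a\in\operatorname{conv}\{v_1,\dots,v_j\}$ and $t\in[0,1]$. Since $a\in G$ and $F\subseteq G$, we have $\operatorname{dist}(w,F)\ge\operatorname{dist}(w,G)\ge tr$. Hence
$$g\le\operatorname{dist}(a,F)\le\operatorname{dist}(w,F)+tD\le\left(1+\frac Dr\right)\operatorname{dist}(w,F).$$
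Thus, the value after the arrival is at least $gr/(r+D)$. To conclude, let everyone except the agent with set $V$ depart. ∎

Call a cone *$s$-reachable* if it is $P(V)$ for some $V$ implementable by a bilateral procedure with $s$ seats. Each $P_i$ is $1$-reachable. For a convex cone $Q\subseteq\bigcup_iP_i$ containing $0$, let
$$Q^+=\operatorname{cl}(Q+P_N).$$
Since $P_i+P_N\subseteq P_i$, we have $P_N\subseteq Q^+\subseteq\bigcup_iP_i$. Hence $Q^+$ is the cone of an admissible set.

**Lemma 2.** *Let $s\ge1$, and let $\{0\}=Q_0\subseteq Q_1\subseteq\dots\subseteq Q_p$ be convex cones. If each $Q_h\setminus Q_{h-1}$ lies in an $s$-reachable cone $A_h$, then $Q_p^+$ is $(s+1)$-reachable.*

**Proof.** The cone $Q_0^+=P_N$ is $2$-reachable, by taking intersections one individual at a time. Suppose that a delegate with cone $Q_{h-1}^+$ is alone at the table. Use the other $s$ seats to obtain $A_h$. Since $A_h$ is a closed convex cone containing $P_N$,
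$$Q_{h-1}^+\subseteq Q_h^+\subseteq Q_{h-1}^+\cup A_h.$$
By (1), the two agents can appoint a delegate with cone $Q_h^+$. Everyone else then departs. ∎

For the next lemma, recall that the *nerve* of a finite family of sets is the simplicial complex of its subfamilies with nonempty intersection. The nerve theorem states that a finite union of compact convex sets in a Euclidean space is homotopy equivalent to the nerve of the family (see Bauer et al., 2023).

**Lemma 3.** *Every polyhedral cone $Q\subseteq\bigcup_iP_i$ is a union of polyhedral cones $C_i\subseteq P_i$, $i\in N$.*

**Proof.** Let $K$ be the polytope obtained by intersecting $Q$ with a cube centered at $0$. For each nonempty face $\Gamma$ of $K$, including $K$ itself, and each nonempty $S\subseteq N$, choose a point $p_{\Gamma,S}\in\Gamma\cap\bigcap_{i\in S}P_i$ if one exists. Let $K_i$ be the convex hull of the chosen points $p_{\Gamma,S}$ with $i\in S$. Then $K_i$ is a polytope contained in $K\cap P_i$.

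For every $\Gamma$, the families $(\Gamma\cap K_i)_i$ and $(\Gamma\cap P_i)_i$ have the same nerve. The union of the second is $\Gamma$. Therefore, $\Gamma'=\Gamma\cap\bigcup_iK_i$ is contractible.

We prove that $\Gamma'=\Gamma$ by induction on $\dim\Gamma$. This is clear for vertices. If $\dim\Gamma\ge1$, then $\Gamma'$ contains the relative boundary of $\Gamma$ by the induction hypothesis. If $\Gamma'$ missed a relative interior point, radial projection from that point would retract $\Gamma'$ onto this boundary. That is impossible, because a sphere is not a retract of a contractible space.

Hence $K=\bigcup_iK_i$. Let $C_i$ be the cone generated by $K_i$. ∎

**Lemma 4.** *Let $Q\subseteq\bigcup_iP_i$ be a polyhedral cone of dimension $q\ge1$. Then $Q^+$ is $(q+1)$-reachable. If $q\ge2$ and $Q$ is not a linear subspace, then $Q^+$ is $q$-reachable.*

**Proof.** We work in $Y=\operatorname{span}Q$, with linear coordinates $y_1,\dots,y_q$. If $Q\ne Y$, we choose them so that $y_1\ge0$ on $Q$.

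For a finite set $H$ of nonzero linear forms on $Y$, a *chamber* is a connected component of the set on which no form in $H$ vanishes. A *piece* of $H$ is the closure of a nonempty set $C\cap\operatorname{int}Q$, where $C$ is a chamber.

Describe each cone $C_i$ of Lemma 3 by finitely many inequalities $\psi\ge0$, with $\psi$ a nonzero form on $Y$. Let $H_q$ consist of all these forms. A chamber that meets $C_i$ is contained in it, so every piece of $H_q$ lies in some $P_i$.

We define $H_{q-1},\dots,H_0$ recursively, so that $H_t$ involves only $y_1,\dots,y_t$. The forms in $H_t$ that involve $y_t$ are multiples of $y_t-\varphi_1,\dots,y_t-\varphi_p$, where the $\varphi_h$ are distinct linear functions of $y_1,\dots,y_{t-1}$. Let $H_{t-1}$ consist of the other forms in $H_t$ and all differences $\varphi_h-\varphi_{h'}$ with $h\ne h'$.

*Claim.* If every piece of $H_t$ lies in an $s$-reachable cone, then $W^+$ is $(s+1)$-reachable for every piece $W$ of $H_{t-1}$.

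Write $W=\operatorname{cl}O$, where $O=C\cap\operatorname{int}Q$ for a chamber $C$ of $H_{t-1}$. After relabeling, $\varphi_1<\dots<\varphi_p$ throughout $O$. Set $\varphi_0=-\infty$ and $\varphi_{p+1}=+\infty$. For $h=1,\dots,p+1$, let
$$B_h=O\cap\{\varphi_{h-1}<y_t<\varphi_h\},\qquad Q_h=\{0\}\cup\operatorname{cl}\bigl(O\cap\{y_t<\varphi_h\}\bigr).$$
The set $B_h$ is convex, and no form in $H_t$ vanishes on it. Thus, $\operatorname{cl}B_h$ is empty or lies in a piece of $H_t$. Each $Q_h$ is a convex cone, and since $O$ is open,
$$Q_h=\{0\}\cup\operatorname{cl}B_1\cup\dots\cup\operatorname{cl}B_h.$$
As $Q_{p+1}=W$, Lemma 2 proves the claim.

By downward induction, $W^+$ is $(q-t+1)$-reachable for every $t<q$ and every piece $W$ of $H_t$. Since $H_0=\emptyset$, its only piece is $Q$, which proves the first assertion. If $Q\ne Y$, then $y_1>0$ on $\operatorname{int}Q$, so $Q$ is also the only piece of $H_1$. This proves the second. ∎

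**Proof of Theorem 1.** *Part 1.* Let $\delta=\min_i\dim U_i$. If $\delta<k$, there is nothing to prove. Otherwise, Lemma 1 shows that no implementable set lies in a flat of dimension $\delta-k$.

*Part 2.* The lower bound follows from part 1 and the definition of $\delta^*$. Since each $U_i$ is admissible, $\delta^*\le\delta$. Let $c=\min\{k-1,\delta-\delta^*\}$. We must implement a set of dimension at most $\delta-c$. If $c=0$, any $U_i$ will do.

Otherwise, take an admissible $V^*$ of dimension $\delta^*$. The space $L(U_N)$ has dimension $d-\delta$, and it is a subspace of $L(V^*)$ of codimension $\delta-\delta^*$. Choose a $c$-dimensional subspace $Q\subseteq L(V^*)$ with $Q\cap L(U_N)=\{0\}$. By Pareto⋆, $Q\subseteq\bigcup_iP_i$. By Lemma 4, the set $V$ with $P(V)=Q^+$ is implementable by a bilateral procedure with $c+1\le k$ seats. Since $L(V)\supseteq Q\oplus L(U_N)$, we have $\dim V\le\delta-c$.

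*Part 3.* If $V$ is an admissible polytope, then $Q=P(V)$ is a polyhedral cone of dimension $|Z|-1\ge2$ and is not a subspace. Pareto⋆ gives $Q\subseteq\bigcup_iP_i$, and Pareto gives $Q^+=Q$. Apply Lemma 4. ∎

The result is simplest when society wants a complete preference.

**Corollary 1.** *Suppose that the sets $U_i$ have a common affine hull of dimension $\delta$ and that $\{u_0\}$ is admissible. Then $\{u_0\}$ is implementable with $k$ seats if and only if $k\ge\delta+1$. In that case, bilateral meetings suffice.*

**Proof.** Necessity follows from part 1. Sufficiency is trivial if $\delta=0$. Otherwise, take $V^*=\{u_0\}$ in the proof of part 2. The implemented set is a singleton, and it contains $u_0$ because $Q^+\subseteq P(V^*)$. ∎

The number of individuals who must be heard can be far larger than the number of seats. To see this, let $|Z|=4$ and $n\ge3$, and identify $E$ with $\mathbb R^2$. Let $U_i$ be the disk with center $a_i=(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)$ and radius $\cos\frac\pi n$. For a singleton, (2) shows that Pareto⋆ implies Pareto. Hence $\{u\}$ is admissible if and only if
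$$\langle v,u\rangle\le\max_i\langle v,a_i\rangle-\cos\frac\pi n\qquad\text{for all unit vectors }v.$$
The right-hand side is nonnegative and vanishes in the $n$ directions midway between adjacent centers. The only solution is therefore $u=0$. If individual $i$ is omitted, this solution fails at $v=a_i$. Thus, **a complete social preference requires hearing all $n$ individuals, yet three seats suffice and two do not.**

## IV. Further Results

### A. A single meeting

Theorem 1 takes the plenary optimum $\delta^*$ as given. We now bound it by the affine hulls of the individual sets, which need not coincide. For nonempty $S\subseteq N$, let
$$\gamma(S)=\dim U_S-|S|+1.$$

**Proposition 1.** *Let $V$ be admissible, and let $S$ be an inclusion-minimal coalition with $P(V)\subseteq\bigcup_{i\in S}P_i$.*

1. *We have $\dim V\ge\gamma(S)$. Consequently, $\delta^*\ge\max\{0,\min_{\emptyset\ne J\subseteq N}\gamma(J)\}$.*
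2. *If $S=N$ and $\dim V=\gamma(N)$, then $V=U_N\cap\operatorname{aff}V$ and $P(V)=P_N+L(V)$.*
3. *For every profile, there are utility sets $U_i'\subseteq U_i$ with $\operatorname{aff}U_i'=\operatorname{aff}U_i$ for which the bound on $\delta^*$ holds with equality.*

Part 2 concerns a planner who needs every individual to justify her comparisons and is as decisive as part 1 permits. Her preference is determined by her indifferences, which add $n-1$ dimensions to the unanimous ones. It is a compensation test: she weakly prefers $l$ to $l'$ if and only if, for some transfer $y\in L(V)$, the change $l-l'+y$ is acceptable to everyone.

### B. Hierarchies

A *hierarchy* is a rooted tree $\mathcal T$ with one leaf for each individual. Every other node has at least two children and adopts a compromise of their sets. Give each leaf the index $0$. If the children of a node have indices $s_1\ge s_2\ge\cdots$, give the node the index
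$$\max_j\,(s_j+j-1).$$
Let $s(\mathcal T)$ be the index of the root. For a binary tree, this is the Strahler number, counted from zero.

**Proposition 2.** *The following statements hold.*

1. *In a hierarchy $\mathcal T$, the set at the root has dimension at least $\min_i\dim U_i-s(\mathcal T)$.*
2. *For every $\mathcal T$, there are a profile of $d$-dimensional balls and a choice of compromises for which the set at the root has dimension $\max\{0,d-s(\mathcal T)\}$.*
3. *Let $m\ge2$ and $c=q(m-1)+b\ge1$, where $q,b$ are integers and $0\le b\le m-2$. Among hierarchies with at most $m$ children per node and $s(\mathcal T)\ge c$, the least number of individuals is $(b+1)m^q$.*

Thus, a suitable committee of $d+1$ individuals with full-dimensional sets can reach a complete preference, whereas a hierarchy of pairs needs $2^d$ such individuals. Together with Corollary 1, this also shows that the number $|Z|-1$ in Theorem 1 cannot be lowered for any $Z$.

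### C. Approximation

Dimension counts exact trade-offs, so one may ask whether a small table can at least come close to its target. Let $V^\varepsilon$ be the closed $\varepsilon$-neighborhood of $V$ in $E$, and write $B(u,\varepsilon)=\{u\}^\varepsilon$.

**Proposition 3.** *The following statements hold.*

1. *For every admissible $V$ and every $\varepsilon>0$, the set $U_N\cap V^\varepsilon$ is implementable with two seats.*
2. *Suppose that every $U_i$ has dimension $d$, that $2\le k\le d$, and that $\{u\}$ is admissible for all $u$ in a neighborhood of $u_0$ in $E$. Then the least number of arrivals needed to implement a subset of $B(u_0,\varepsilon)$ with $k$ seats is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$. The constants depend on the profile and on $u_0$.*

The assumptions on the profile in part 2 hold, for example, for small balls around the vertices of a $d$-simplex with barycenter $u_0$. In such cases, two seats and $d$ seats give the same order of convergence. With $d+1$ seats, the target is reached in finitely many steps.

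Two questions remain open. We have no exact formula corresponding to part 2 of Theorem 1 when the affine hulls differ. We also do not know whether every admissible set that is not a polytope can be implemented exactly by bilateral meetings.

## V. Related Literature

The closest work is that of Kurata and Nakamura (2025, 2026). The later paper characterizes Pareto⋆ under risk, complementing the analysis of Pareto by Danan, Gajdos, and Tallon (2015). The earlier paper derives the corresponding condition for sets of priors under a common-taste version of the axiom. Its Corollary 3 shows that a single social prior is possible exactly when the convex hulls of all combinations of priors have a common point. This is the counterpart of our case $\delta^*=0$. These papers aggregate in one step and do not consider what is lost by delegation. Since Theorem 1 depends only on condition (2), it also applies to sets of priors aggregated under that condition.

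Baucells and Shapley (2008) and Baucells and Samet (2018) give conditions under which complete preferences of pairs or other subcoalitions yield a complete group preference. Those results use the extended Pareto rule and assume that individual preferences are complete. Fain et al. (2017) study sequential bilateral deliberation over alternatives and evaluate it by its distortion. In graph aggregation, the second inclusion in (1) is called groundedness (Endriss and Grandi, 2017).

Several of our ideas come from logic and computation. A bilateral meeting resembles a resolution step, and seats correspond to clause space (Esteban and Torán, 2001; Alekhnovich et al., 2002). There, space is bounded below through the width of the initial clauses and above through the number of variables. Theorem 1 is a convex counterpart of these bounds, for arbitrary compact convex utility sets. Part 1 of Proposition 1 adapts the matching proof of Tarsi's lemma (Aharoni and Linial, 1986), with the theorem of Rado (1942) in place of Hall's. The configurations in its case of equality are related to the S-systems of Klee, von Hohenbalken, and Lewis (1993).

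The number $s(\mathcal T)+1$ and the order of evaluation in Proposition 2 come from register allocation (Ershov, 1958; Sethi and Ullman, 1970). Lemma 4 uses the linear case of cylindrical decomposition (Collins, 1975). Lemma 3 is a nerve argument of a standard kind, for which we claim no novelty.

## APPENDIX

### A.1. Proof of Proposition 1

We use Rado's theorem: finitely many subsets of a finite-dimensional vector space have linearly independent representatives if and only if, for every $j$, any $j$ of them together span a space of dimension at least $j$.

*Part 1.* Let $L=L(V)$. For $u\in\mathbb R^Z$, let $\pi u$ be the linear form $x\mapsto u\cdot x$ on $L$. For $J\subseteq S$, let $\rho(J)$ be the dimension of the span of $\bigcup_{i\in J}\pi U_i$. We claim that $S$ is the unique maximizer of $|J|-\rho(J)$ over $J\subseteq S$.

Suppose that some $J\ne S$ is a maximizer. Let $L'$ consist of the elements of $L$ that vanish on $U_i$ for all $i\in J$. For each $I\subseteq S\setminus J$, the restrictions to $L'$ of the forms in $\bigcup_{i\in I}\pi U_i$ span a space of dimension
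$$\rho(J\cup I)-\rho(J)\ge|I|.$$
By Rado's theorem, there are $u_i\in U_i$, $i\in S\setminus J$, that are linearly independent on $L'$. Choose $y\in L'$ with $y(u_i)=-1$ for all these $i$.

By the minimality of $S$, there is $x\in P(V)\setminus\bigcup_{i\in J}P_i$. For large $t$, the vector $x+ty$ belongs to $P(V)$ and to no $P_i$ with $i\in S$. This contradiction proves the claim.

Comparing $S$ with the empty set gives
$$|S|-1\ \ge\ \rho(S)=\dim L-\dim\bigl(L\cap L(U_S)\bigr)\ \ge\ \dim U_S-\dim V.\tag{3}$$

*Part 2.* Equality in (3) gives $\rho(N)=n-1$. By the claim, $\rho(J)\ge|J|$ for every $J\subsetneq N$. Hence, for each $j\in N$, Rado's theorem gives a combination for which $(\pi u_i)_{i\ne j}$ is linearly independent. Each of these $n$ conditions is the nonvanishing of a nonzero polynomial on $\prod_i\operatorname{aff}U_i$. We can therefore choose $u_i^\circ$ in the relative interior of $U_i$, $i\in N$, so that all of them hold.

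By (2), some convex combination $w^\circ=\sum_i\alpha_i^\circ u_i^\circ$ lies in $V$. Since $\pi w^\circ=0$, the independence conditions imply that every $\alpha_i^\circ$ is positive.

Let $w\in U_N\cap\operatorname{aff}V$, and write it as a convex combination $\sum_i\alpha_iu_i$ with $u_i\in U_i$. For $t\in(0,1]$, write
$$(1-t)\alpha_iu_i+t\alpha_i^\circ u_i^\circ=\beta_i(t)u_i(t),$$
where $\beta_i(t)=(1-t)\alpha_i+t\alpha_i^\circ>0$ and $u_i(t)\in U_i$. Then $\sum_i\beta_i(t)\pi u_i(t)=0$.

The $n$ summands are affine in $t$ and have rank $n-1$ at $t=1$. They therefore have rank $n-1$ for all but finitely many $t$. For such $t$, every linear relation among the forms $\pi u_i(t)$ is proportional to $\beta(t)$. Thus, $(1-t)w+tw^\circ$ is the only point of $\operatorname{conv}\{u_1(t),\dots,u_n(t)\}$ in $\operatorname{aff}V$. By (2), it lies in $V$. Letting $t\to0$ gives $w\in V$. The reverse inclusion follows from Pareto, so $V=U_N\cap\operatorname{aff}V$.

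It follows that the cone generated by $V$ is the intersection of $\operatorname{span}V$ with the cone generated by $U_N$. The point $w^\circ$ is a strictly positive combination of relative interior points of the sets $U_i$, so it lies in the relative interior of $U_N$. When the relative interiors of two closed convex cones meet, the dual of their intersection is the sum of their duals. (For these two facts, see Rockafellar, 1970, Theorem 6.9 and Corollary 16.4.2.) Hence $P(V)=P_N+L(V)$.

For part 3, we need a lemma that is also used in the next proof.

**Lemma 5.** *Let $F\subseteq G$ be flats with $\dim G-\dim F=p-1$. Let $a_1,\dots,a_p\in G$ be affinely independent points whose affine hull meets $F$ exactly at their barycenter. Then, for all sufficiently small $\eta>0$ and all utility sets $V_h\subseteq G\cap B(a_h,\eta)$, the set $F\cap\operatorname{conv}\bigcup_hV_h$ is a compromise of $V_1,\dots,V_p$.*

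**Proof.** The case $p=1$ is immediate. Otherwise, an affine surjection $G\to\mathbb R^{p-1}$ with zero set $F$ sends the points $a_h$ to the vertices of a simplex with $0$ in its interior. This property survives small perturbations. Thus, $F$ meets the convex hull of every combination from $\prod_hV_h$, and (2) holds. ∎

*Part 3.* Let $\mu=\max\{0,\min_J\gamma(J)\}$, and let $J$ be a minimal nonempty coalition with $\gamma(J)\le\mu$. Every nonempty $I\subsetneq J$ has $\gamma(I)\ge\mu+1$. Also, $\gamma(J)\ge0$. This is clear if $|J|=1$, and otherwise follows from $\gamma(J)\ge\gamma(J\setminus\{i\})-1$ for $i\in J$.

Hence $\dim\operatorname{span}U_I=\dim U_I+1\ge|I|$ for all nonempty $I\subseteq J$. Rado's theorem gives affinely independent points $a_i\in U_i$, $i\in J$. In $G=\operatorname{aff}U_J$, choose a flat $F$ of dimension $\gamma(J)$ that meets their affine hull exactly at their barycenter.

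Take $\eta$ from Lemma 5. Set $U_i'=U_i\cap B(a_i,\eta)$ for $i\in J$, and $U_i'=U_i$ otherwise. The affine hulls are unchanged, and so is $\gamma$. The new profile has an admissible set contained in $F$, whose dimension is at most $\mu$. Part 1 gives the reverse inequality. ∎

### A.2. Proof of Proposition 2

*Part 1.* We show by induction that the set at a node of index $s$ is implementable with $s+1$ seats. Implement the children's sets in decreasing order of index, and keep each result seated. The $j$th child needs $s_j+1$ seats while $j-1$ others are occupied, and $s_j+j\le s+1$. Then hold the meeting. The conclusion follows from part 1 of Theorem 1.

*Part 2.* We prove the following statement by induction on the tree. For every flat $F$ of codimension $c\le s(\mathcal T)$ in $E$, every $w\in F$, and every $\varepsilon>0$, we can choose balls and compromises so that the set at the root lies in $F\cap B(w,\varepsilon)$.

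For a leaf, $F=E$, and we take $B(w,\varepsilon)$. Otherwise, choose $j$ with $s(\mathcal T)=s_j+j-1$, and let $p=\min\{j,c+1\}$. Then
$$0\le c-p+1\le s_h\qquad\text{for all }h\le p.$$
Choose a flat $G\supseteq F$ of codimension $c-p+1$. Choose $a_1,\dots,a_p\in G\cap B(w,\varepsilon/2)$ as in Lemma 5, with barycenter $w$, and take $\eta<\varepsilon/2$ from that lemma.

By the induction hypothesis, we can place the set $V_h$ of each child $h\le p$ in $G\cap B(a_h,\eta)$. These choices do not conflict, because the subtrees have disjoint sets of leaves. Fill the other subtrees with arbitrary balls and compromises. By Lemma 5, the root can adopt $F\cap\operatorname{conv}\bigcup_{h\le p}V_h$, which completes the induction.

Now take $c=\min\{s(\mathcal T),d\}$ and apply part 1.

*Part 3.* Define $f(c)=(b+1)m^q$ as in the statement, with $f(0)=1$. This function is nondecreasing, and
$$f(c+a)\le(a+1)f(c)\qquad\text{for }0\le a\le m-1.$$
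If $a+b\le m-2$, this reduces to $a+b+1\le(a+1)(b+1)$. Otherwise, it reduces to $m(a+b-m+2)\le(a+1)(b+1)$, which is equivalent to $(m-a-1)(m-b-1)\ge0$.

Choose $j$ with $s(\mathcal T)=s_j+j-1$. By induction, each of the first $j$ subtrees has at least $f(s_j)$ leaves. Hence $\mathcal T$ has at least $jf(s_j)\ge f(s(\mathcal T))$ leaves.

Conversely, the complete $m$-ary tree of height $q$ has index $q(m-1)$ and $m^q$ leaves. If $b>0$, joining $b+1$ copies under one root gives index $c$ and $(b+1)m^q$ leaves. ∎

### A.3. Proof of Proposition 3

Let $i(1),i(2),\dots$ run through $N$ cyclically.

**Lemma 6.** *Let $K_0$ be a compact convex set and $\Omega_1,\dots,\Omega_n$ open sets in a Euclidean space. Define $K_t=\operatorname{conv}(K_{t-1}\setminus\Omega_{i(t)})$ and $K=\bigcap_tK_t$. If $x$ is a point of maximal norm in $K$, then $x\notin\bigcup_i\Omega_i$.*

**Proof.** The sets $K_t$ are compact and decreasing. Suppose that $x\in\Omega_i$. Since $x$ is the unique maximizer of $\psi=\langle x,\cdot\rangle$ on $K$, there is $\lambda<\psi(x)$ with $K\cap\{\psi\ge\lambda\}\subseteq\Omega_i$. By compactness, $K_{t-1}\cap\{\psi\ge\lambda\}\subseteq\Omega_i$ for all large $t$. For such a $t$ with $i(t)=i$, we obtain $K_t\subseteq\{\psi<\lambda\}$. This contradicts $x\in K_t$. ∎

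*Part 1.* Fix $w\in V$, and let $K_0=\{x\in P(V^\varepsilon)\mid x(w)=1\}$. Since $V$ lies in the interior of $V^\varepsilon$, the set $K_0$ is compact, generates $P(V^\varepsilon)$, and consists of functions that are positive on $V$. For each $x\in K_0$, some $\eta>0$ therefore satisfies
$$x-\eta e\in P(V)\subseteq\bigcup_iP_i.$$
Thus, the open sets $\Omega_i=\operatorname{int}P_i$ cover $K_0$.

By Lemma 6 and compactness, $K_\tau=\emptyset$ for some $\tau$. The cones generated by $K_\tau,K_{\tau-1},\dots,K_0$ increase from $\{0\}$ to $P(V^\varepsilon)$, and each successive difference lies in one $P_i$. By Lemma 2, $P(V^\varepsilon)^+$ is $2$-reachable. Its utility set is $U_N\cap V^\varepsilon$.

*Part 2.* For the lower bound, apply Lemma 1 with $\delta=d$ to a flat of dimension $d-k$ through $u_0$. This gives $\varepsilon\ge r\,(r/(r+D))^{T-1}$.

For the upper bound, we use two seats. For each vector $v$ parallel to $E$, define $x_v(u)=1+\langle v,u-u_0\rangle$. Let
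$$\Omega_i=\{v\mid\langle v,u-u_0\rangle>0\text{ for all }u\in U_i\}.$$
Each $\Omega_i$ is open and invariant under positive scaling, and $v\in\Omega_i$ implies $x_v\in P_i$.

These sets cover every $v\ne0$. Indeed, $\{u_0+\eta v\}$ is admissible for small $\eta>0$. The function $u\mapsto\langle v,u-u_0-\eta v\rangle$ then belongs to some $P_i$, and so $v\in\Omega_i$.

Apply Lemma 6 to $K_0=\{v\mid\|v\|\le2\}$. We obtain $\bigcap_tK_t\subseteq\{0\}$, so $K_\tau$ lies in the unit ball for some $\tau$.

Let $M>0$, and suppose that a seated agent's cone $A$ contains $x_v$ for all $v\in MK_t$. Let $Q$ be the convex cone generated by $\{x_v\mid v\in MK_{t-1}\}$. Since $MK_{t-1}\setminus MK_t\subseteq\Omega_{i(t)}$, we have $Q\subseteq A\cup P_{i(t)}$. By (1), this agent and individual $i(t)$ can appoint a delegate with cone
$$\operatorname{cl}\bigl(Q+(A\cap P_{i(t)})\bigr),$$
which contains $Q$. Performing this step for $t=\tau,\dots,1$ turns a cone containing all $x_v$ with $\|v\|\le M$ into one containing all $x_v$ with $\|v\|\le2M$. It takes $\tau$ arrivals.

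Since $u_0\in U_N$, any individual's cone has this property for $M=1/D$. After $1+j\tau$ arrivals, we reach $M=2^j/D$. The corresponding utility set lies in $B(u_0,2^{-j}D)$, which proves the upper bound. ∎
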